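# Admission Control in the Long Run: The Price of Per-Decision Optimal Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An admission controller can treat each arriving flow as a pure exploration problem and find an available slice, with error probability $\delta$, using nearly the fewest possible measurements. However, its decisions create the loads that it must measure next. We study this feedback for $K$ slices, finitely many flow rates, Poisson arrivals and measurements, and exponential durations. At every network load $\rho\in(0,1)$, we give two-rate traffic on which Track-and-Stop spends $\Omega(K\log(1/\delta))$ measurements per flow for small $\delta$, while a controller with the same correctness guarantee spends $O(\log(1/\delta))$. Per-decision optimality itself causes this loss. When the two rates are far enough apart, a controller can stay within a factor $A$ of the per-decision lower bound as $\delta\to0$ and avoid the factor $K$ if $A>1/(1-\rho+\rho\log\rho)$, and cannot if the inequality is reversed. For arbitrary rates, we also determine the trade-off between blocking and measurement cost, as $K\to\infty$ and $\delta\to0$, among controllers that must certify admissions but may reject freely.

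## I. Introduction

A controller that assigns flows to network slices without knowing their loads must measure before it decides, and measurements consume resources. Lindståhl et al. [1] model each decision as a pure exploration problem in a multi-armed bandit. They show that finding a slice with load below a threshold $\gamma$, with error probability $\delta$, takes about $\log(1/\delta)/d(\mu_\star,\gamma)$ measurements. Here $\mu_\star$ is the smallest load and $d$ is the Kullback–Leibler divergence. Their Track-and-Stop (TaS) algorithm meets this bound within a factor 2 as $\delta\to0$, when the least loaded slice is unique. An operator, however, pays for a sequence of decisions, each of which changes the loads. In [1], the resulting costs and blocking rates are examined by simulation.

We show that in the long run these decisions can be improved by a factor of the order of the number $K$ of slices. The cheapest slice to certify is the emptiest one, so a controller close to the per-decision bound must scatter small flows over the network. Large flows then find no room, and a correct rejection requires measuring every slice. With $L=\log(1/\delta)$, our results are as follows.

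1. *A gap of order $K$.* At every load $\rho\in(0,1)$ there are two-rate traffic mixes on which TaS costs $\Omega(KL)$ per flow for small $\delta$. For large $K$, a controller with the same correctness guarantee costs $O(L)$ and blocks a fraction at most $\delta+e^{-\Omega(K)}$ of the flows. These upper bounds also hold for every mix with $\rho<1/4$.
2. *A sharp threshold.* On the two-rate mixes, keeping the cost at $O(L)$ requires exceeding the per-decision bound. As the rates separate, the factor that is necessary and sufficient for small $\delta$ tends to $1/(1-\rho+\rho\log\rho)$. A factor 2 suffices only up to a load of about $18.7\%$.
3. *The cost–blocking frontier.* For every mix, a linear program gives a lower bound on the cost per flow in terms of the blocking rates. As $K\to\infty$ and $\delta\to0$, the bound is attained by a controller that certifies its admissions but not its rejections.

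We work in the Poisson model of [1] with finitely many flow rates. We keep its requirement that each decision be reliable for every load vector, so old measurements may guide a search but cannot certify its outcome. Our controllers know the traffic mix.

## II. Related work

**Pure exploration** with fixed confidence is well understood for a single instance. TaS is due to Garivier and Kaufmann [2]. Degenne and Koolen [3] treat problems with several correct answers, including that of finding any low arm. They show that the easiest answer governs the sample complexity, and their Sticky TaS attains it asymptotically, without the factor 2. Li and Cheung [4] give non-asymptotic bounds for the same problem. In these works the answer does not affect later instances. We use the change of measure of [5], [6], and the idea of separating a cheap search from a verification step [7].

**Packing in large service systems** has been studied with exact, free information on the servers [8]–[11]. Our feasible set is a single-server relaxation of the kind used by Hong, Xie and Wang [11], who implement its solutions with tokens and virtual jobs. Here the objective is an information cost, and the controller sees only noisy aggregate loads. It has long been observed that least-loaded routing can fragment capacity in multi-rate networks [12]. We prove that measurement efficiency forces this behavior, and we quantify the effect.

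**The cost of information** in load balancing has been studied by counting exact messages [13], [14]. Grossglauser and Tse [15] analyze how estimation errors and flow dynamics affect measurement-based admission control. We know of no earlier bound on the long-run cost in the model of [1].

## III. Models: Flows, Controllers, and Long-Run Costs

### A. Flow-level dynamics

There are $K$ slices of capacity $B$ and $m$ classes of flows, with packet rates $0<r_1<\dots<r_m<B$. Class $i$ arrives as a Poisson process of intensity $K\lambda_i>0$. Durations are independent and exponential with mean 1, and the network starts empty. We call $(B,r,\lambda)$ the *mix*. We write $\bar\lambda=\sum_i\lambda_i$, and call $\rho=\sum_i\lambda_ir_i/B$ the network load.

The *configuration* of a slice counts its flows of each class, and lies in $\mathcal X=\{x\in\mathbb N^m:r\cdot x<B\}$. A slice in configuration $x$ has $|x|=\sum_ix_i$ flows and load $r\cdot x$. Such loads, and vectors of them, are called *feasible*. We assume $r\cdot x\ne B$ for all $x\in\mathbb N^m$, as with the integer rates and $B=15.5$ of [1].

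A slice is *available* for class $i$ if its load is below $\gamma_i=B-r_i$. Equivalently, its configuration lies in $\mathcal X_i=\{x\in\mathcal X:x+e_i\in\mathcal X\}$. A flow is *blocked* if it is rejected, or if it is sent to an unavailable slice, in which case it is dropped. Departures are not reported to the controller.

Let $\mu=(\mu_1,\dots,\mu_K)$ be the loads and $\mu_\star=\min_k\mu_k$. Measuring slice $k$ for one slot returns an independent Poisson variable of mean $\mu_k$. As in [1], decisions are instantaneous on the time scale of flows. The Poisson divergence is
$$d(\ell,\gamma)=\gamma\,h(\ell/\gamma),\qquad h(v)=1-v+v\log v .$$

### B. Controllers and their costs

A *strategy* for class $i$ measures slices sequentially, possibly at random, and stops after $\tau$ slots. It returns a slice or a rejection, denoted $\hat k$. It must stop almost surely whenever $\mu_\star\neq\gamma_i$. A *controller* selects a strategy at each arrival, using the class of the flow and all earlier observations. Throughout, $\delta\le1/4$ and $L=\log(1/\delta)$.

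**Definition 1.** A strategy is *$\delta$-safe* if, for every $\mu\in[0,\infty)^K$, it returns an unavailable slice with probability at most $\delta$. It is *$\delta$-PC* if, for every such $\mu$, the probability of returning an unavailable slice or rejecting while some slice is available is at most $\delta$. A controller has either property if all its strategies do.

The $\delta$-PC property is that of [1] for the any-available-slice criterion. Correctness for the other two criteria of [1] implies it, so our lower bounds cover them too.

The *long-run cost* and the *blocking rates* are
$$M=\limsup_{T\to\infty}\frac{\mathbb E[\text{slots measured in }[0,T]]}{K\bar\lambda T},\qquad b_i=\limsup_{T\to\infty}\frac{\mathbb E[\text{class-}i\text{ flows blocked in }[0,T]]}{K\lambda_iT}.$$

**Definition 2.** The *ratio* of a controller is the least $A$ such that, for each class $i$, every strategy it may use for that class satisfies $\mathbb E_\mu[\tau]\le AL/d(\mu_\star,\gamma_i)$ at every feasible $\mu$ with $\mu_\star<\gamma_i$.

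By [1, Proposition 2], a $\delta$-PC controller has ratio at least $1-o(1)$ as $\delta\to0$.

## IV. The long-run cost of admission control

### A. Lower bounds

**Notations.** The constants $\alpha,C>0$ may change from line to line. They depend on the mix and on design parameters, but never on $K$ or $\delta$.

For $x\in\mathcal X_i$, let $c_i(x)=1/d(r\cdot x,\gamma_i)$. Let $\mathcal P$ be the compact polytope of pairs $(\pi,a)$ such that $\pi$ is a probability vector on $\mathcal X$, each $a_i$ is a nonnegative vector on $\mathcal X_i$ with $\bar a_i:=\sum_xa_i(x)\le\lambda_i$, and
$$\sum_i\big[a_i(x-e_i)+(x_i+1)\pi(x+e_i)\big]=\sum_i\big[a_i(x)+x_i\pi(x)\big],\qquad x\in\mathcal X.\tag{1}$$
Terms outside their domains are zero. One should read $\pi(x)$ as the fraction of slices in configuration $x$, and $Ka_i(x)$ as the rate of class-$i$ admissions into them. With $G_i(a)=\lambda_i^{-1}\sum_xa_i(x)c_i(x)$, define
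$$V(\beta)=\min\Big\{\sum_i\frac{\lambda_i}{\bar\lambda}G_i(a):(\pi,a)\in\mathcal P,\ \bar a_i\ge(1-\beta_i)\lambda_i\ \forall i\Big\},$$
$$A^\star=\min\Big\{\max_i\gamma_iG_i(a):(\pi,a)\in\mathcal P,\ \bar a_i=\lambda_i\ \forall i\Big\},$$
where $\min\emptyset=\infty$. The proofs of the next four propositions are in Appendix A.

**Proposition 1. [Cost against blocking]** *For all $K$ and $\delta$, every $\delta$-safe controller satisfies $M\ge V(b)L-C$.*

**Proposition 2. [Cost of rejections]** *For all $K$ and $\delta$, every $\delta$-PC controller satisfies*
$$M\ge\alpha K\big(\max_ib_i-\delta\big)L .$$
*Moreover, $\liminf M/L\ge V(0)$ along any sequence of $\delta$-PC controllers with $K\to\infty$ and $\delta\to0$.*

**Proposition 3. [Track-and-Stop]** *Fix $K$, and run at each arrival the TaS algorithm of [1] for the any-available-slice criterion. Then*
$$\liminf_{\delta\to0}b_m\ge1-\frac{\lceil\gamma_m/r_1\rceil}{\bar\lambda}.$$
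*If the right side is positive, then $\liminf_{\delta\to0}M/L\ge\alpha K$.*

The last bound applies to every controller with a small ratio.

**Proposition 4. [Price of a small ratio]** *Assume $r_1+r_m>B$, so that the largest flows need an empty slice. For every $A<A^\star$ there are $\beta,\delta_0>0$ such that, for all $K$ and all $\delta\le\delta_0$, every $\delta$-safe controller of ratio at most $A$ has $\max_ib_i\ge\beta$. If it is $\delta$-PC, it also has $M\ge\alpha KL$, where $\alpha$ may depend on $A$.*

### B. Algorithms

Both algorithms use two routines, each run on fresh measurements. Their parameters are an integer $n_0$ and a margin $\zeta>0$, small enough that $\ell+\zeta<\gamma_i$ whenever $\ell<\gamma_i$ is feasible.

*Probing.* Measure a slice for $n_0$ slots and return the feasible load nearest to the sample mean.

*Certification at load $\ell<\gamma_i$ and level $\delta'$.* Measure a slice for
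$$\max\Big\{n_0,\Big\lceil\frac{\log(1/\delta')}{d(\ell+\zeta,\gamma_i)}\Big\rceil\Big\}$$
slots. The slice passes if the sample mean is at most $\ell+\zeta$.

The first algorithm steers the network toward a point $(\pi,a)\in\mathcal P$. Different configurations may have the same load, so it keeps a *label* in $\mathcal X$ for each slice, initially $0$, as a guess of its configuration.

> **Algorithm 1: Target-and-Certify** (class-$i$ arrival; parameters $n<N\le K$)
>
> 1. Draw $N$ distinct slices in uniformly random order and probe each. The first $n$ are the *candidates*.
> 2. Update the label $x$ of each probed slice. If the probe returned $0$, set it to $0$. Otherwise, if it returned $r\cdot x-r_j$ for a class $j$ with $x_j\ge1$, set it to $x-e_j$.
> 3. Draw a target $x\in\mathcal X_i$ with probability $a_i(x)/\lambda_i$. Reject with the remaining probability.
> 4. Certify the first candidate labeled $x$, at load $r\cdot x$ and level $\delta$. If it passes, admit the flow there and set its label to $x+e_i$. Reject if it fails or if there is no such candidate.

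**Theorem 1.** *Let $(\pi,a)\in\mathcal P$ and $\varepsilon>0$. There is $K_0$ such that, for all $K\ge K_0$ and all $\delta$, a suitably tuned Algorithm 1 is $\delta$-safe and satisfies, for each class $i$, every past and every $\mu$,*
$$b_i\le1-\bar a_i/\lambda_i+\varepsilon,\qquad \mathbb E_\mu[\tau]\le(G_i(a)+\varepsilon)L+C .$$

If $V(\beta)<\infty$, its minimizer gives $b_i\le\beta_i+\varepsilon$ and $M\le(V(\beta)+\varepsilon)L+C$. If $A^\star<\infty$, its minimizer gives $b_i\le\varepsilon$ with ratio at most $A^\star+B(\varepsilon+C/L)$. Propositions 1 and 4 are therefore asymptotically tight among $\delta$-safe controllers.

Algorithm 1 may reject a flow that fits. The second algorithm is $\delta$-PC and keeps no memory between decisions. Choose $i_0\in\{0,\dots,m\}$ and $0<\theta<\gamma_{i_0}$, with $\gamma_0=B$, such that
$$\frac{\rho B}{\theta}+\sum_{i>i_0}\lambda_i<1.\tag{2}$$
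Classes $i\le i_0$ are *small* and have $\theta_i=\theta$. The others are *large* and have $\theta_i=0$. Fix $\sigma$ with $\rho B/\theta<\sigma<1-\sum_{i>i_0}\lambda_i$. The first $\lceil\sigma K\rceil$ slices form the pool of the small classes, and the rest form that of the large classes.

> **Algorithm 2: Two-Pool** (class-$i$ arrival; stop as soon as a certification passes, and admit there)
>
> 1. For $u=1,\dots,K$, probe a uniformly random slice of the pool of class $i$. If the result $\ell$ is at most $\theta_i$, certify that slice at load $\ell$ and level $\delta/(4u^2)$.
> 2. Probe all slices. If the least result $\ell$ is below $\gamma_i$, certify a slice that gave it, at load $\ell$ and level $\delta/4$.
> 3. Measure all slices afresh in rounds. After round $v$, call slice $k$ *settled* if its sample mean satisfies $v\,d(\hat\mu_k,\gamma_i)\ge\log(8Kv^2/\delta)$. Admit to a slice settled below $\gamma_i$ if there is one. Reject if all slices are settled above $\gamma_i$. Otherwise continue.

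**Theorem 2.** *Assume (2) and let $\varepsilon>0$. There is $K_0$ such that, for all $K\ge K_0$ and all $\delta$, a suitably tuned Algorithm 2 is $\delta$-PC and satisfies*
$$b_i\le\delta+Ce^{-\alpha K},\qquad M\le(1+\varepsilon)L\sum_i\frac{\lambda_i}{\bar\lambda\,d(\theta_i,\gamma_i)}+C .$$
*For fixed $K$, its ratio is at most $(1+\varepsilon)\max_i1/h(\theta_i/\gamma_i)+o(1)$ as $\delta\to0$.*

Condition (2) can be met for every mix with $\rho<1/4$. Take $\theta=B/2$ and call a class small if $r_i<B/2$; both terms in (2) are then at most $2\rho$. Theorems 1 and 2 are proved in Appendix B.

## V. An example with two flow rates

Fix $\rho\in(0,1)$. For an integer $R>1/\rho$, consider the mix
$$B=R+\tfrac12,\qquad r=(1,R),\qquad\lambda=(\rho B-1,\ 1/R).\tag{3}$$
Its load is exactly $\rho$, and a large flow needs an empty slice.

For large $R$, Proposition 3 shows that TaS blocks at least a fraction $1-1/\bar\lambda>0$ of the large flows as $\delta\to0$, and costs $\Omega(KL)$ per flow. For instance, with $R=100$ and a load of $10\%$, it blocks more than $88\%$ of them, whatever the number of slices. Algorithm 2 costs $O(L)$ on the same mix. The next result, proved in Appendix C, identifies how much per-decision efficiency must be given up for this saving.

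**Theorem 3.** *Fix $\rho\in(0,1)$ and $A\ge1$. For all sufficiently large $R$, the mix (3) has the following properties.*

*(i) If $A<1/h(\rho)$, there are $\beta,\delta_0>0$ such that, for all $K$ and all $\delta\le\delta_0$, every $\delta$-PC controller of ratio at most $A$ has $\max_ib_i\ge\beta$ and $M\ge\alpha KL$.*

*(ii) If $A>1/h(\rho)$, then for all large $K$ and all $\delta$ there is a $\delta$-PC controller with $\max_ib_i\le\delta+Ce^{-\alpha K}$ and $M\le CL$. For each such $K$, its ratio is at most $A$ once $\delta$ is small enough.*

Table I lists the critical loads. A factor of order $K$ is also the largest possible loss for a controller that meets the bounds of [1, Propositions 1 and 2] within a constant. At feasible loads those bounds lie between $\alpha L$ and $CKL$.

| Ratio $A$ | 1 | 1.1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| Critical load | 0 | 0.018 | 0.187 | 0.588 | 0.862 |

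*Table I. The solution $\rho$ of $1-\rho+\rho\log\rho=1/A$.*

## VI. Conclusions

Minimizing the cost of each admission decision can multiply the long-run cost by a factor of order $K$. On a two-rate family, we found the exact limiting ratio at which this can be avoided. For general mixes, we found the asymptotic frontier between cost and blocking for $\delta$-safe controllers.

For $\delta$-PC controllers, $V(0)$ remains a lower bound, but we have not shown that it is attained. Such a controller must admit every flow that fits, which restricts how it can recover from congestion. Closing this gap, and learning the mix online, remain open.

## Appendix A: Lower bound proofs

### A. Preliminaries

*Change of measure.* Let $N_k$ be the number of slots spent on slice $k$, and let $d_B$ be the Bernoulli divergence. For a bounded stopping time and an event $E$ determined at that time, we have [5], [6]
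$$\sum_k\mathbb E_\mu[N_k]\,d(\mu_k,\nu_k)\ge d_B(\mathbb P_\mu(E),\mathbb P_\nu(E)).$$
This is the chain rule followed by data processing, so it allows $\mu_k=0$. Apply it at $\min(\tau,t)$, use $d_B(p,q)\ge p\log(1/q)-\log2$, and let $t\to\infty$. If a set $S$ of answers has probability at most $\delta$ under $\nu$, we obtain
$$\sum_k\mathbb E_\mu[N_k]\,d(\mu_k,\nu_k)\ge\mathbb P_\mu(\hat k\in S)\,L-\log2.\tag{4}$$

**Lemma 1.** *Run a $\delta$-safe strategy for class $i$ in any state of the network, and let $p(x)$ be the probability that it returns a slice in configuration $x$. Then $\mathbb E_\mu[\tau]\ge L\sum_{x\in\mathcal X_i}p(x)c_i(x)-C$.*

*Proof.* For $x\in\mathcal X_i$, let $S_x$ be the set of slices in configuration $x$. Obtain $\nu$ by raising their loads to some $\gamma'>\gamma_i$. By safety, (4) applies to $S_x$. Letting $\gamma'\downarrow\gamma_i$ gives
$$\sum_{k\in S_x}\mathbb E_\mu[N_k]\ge c_i(x)\,(p(x)L-\log2).$$
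The sets $S_x$ are disjoint, and $\mathcal X_i$ does not depend on $K$. Sum over $x$. ∎

*Long-run averages.* Fix a controller and a horizon $T$. Let $\pi^T(x)$ be the expected time average of the fraction of slices in configuration $x$. Let $KTa_i^T(x)$ be the expected number of class-$i$ flows admitted into such slices, for $x\in\mathcal X_i$. Let $s_i^T$ be the expected fraction of time at which no slice is available for class $i$. Since arrivals are Poisson, the expected number of class-$i$ flows arriving at such times is $K\lambda_iTs_i^T$.

The expected number of class-$i$ departures from configuration $x$ is $KTx_i\pi^T(x)$. Entries into $x$ and exits from $x$ differ in number by at most $K$, so $(\pi^T,a^T)$ satisfies (1) up to an error $1/T$. Along some sequence $T\to\infty$, these averages therefore converge to $(\pi,a,s)$ with
$$(\pi,a)\in\mathcal P,\qquad\bar a_i\ge(1-b_i)\lambda_i,\qquad s_i\le b_i.\tag{5}$$

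### B. Proof of Propositions 1 and 2

Apply Lemma 1 at each arrival, conditionally on the past and on the state of the network. The expected number of slots used in $[0,T]$ is at least $KT\big(L\sum_i\lambda_iG_i(a^T)-C\bar\lambda\big)$. Dividing by $K\bar\lambda T$ and using (5) proves Proposition 1.

Now consider a $\delta$-PC strategy for class $i$ when no slice is available. As in [1, Proposition 1], lower a single load $\mu_k$ to just below $\gamma_i$, and apply (4) to the answer "reject". This gives
$$\mathbb E_\mu[N_k]\,d(\mu_k,\gamma_i)\ge\tfrac34L-\log2\ge L/4 .$$
Since $\gamma_i<\mu_k<B$, the decision costs at least $KL/(4d(B,\gamma_i))$. Hence $M\ge\alpha KL\limsup_Ts_i^T$.

A flow that finds an available slice is blocked with probability at most $\delta$, so $\limsup_Ts_i^T\ge b_i-\delta$. This proves the first claim of Proposition 2.

If $M/L$ stays bounded along a sequence with $K\to\infty$ and $\delta\to0$, the first claim forces $b\to0$. Compactness of $\mathcal P$ makes $V$ lower semicontinuous, so Proposition 1 gives the second claim. ∎

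### C. Proof of Proposition 3

Fix a feasible $\mu$ with an available slice, and run the sampling rule of TaS forever. This rule does not depend on $\delta$, and its forced exploration makes all empirical loads converge almost surely. The tentative answer is the empirically least loaded slice whenever that slice appears available. It is therefore a truly least loaded slice from some finite time on.

The stopping statistic is finite at each time, while the threshold $\log(Ct^2/\delta)$ tends to infinity as $\delta\to0$. Thus $\tau\to\infty$ almost surely as $\delta\to0$. There are finitely many feasible $\mu$, so at all of those with an available slice, TaS returns a least loaded slice with probability at least $1-\eta_\delta$, where $\eta_\delta\to0$.

Let $J=\lceil\gamma_m/r_1\rceil$, and take $(\pi,a,s)$ from (5). When some slice is available for class $m$, every least loaded slice is available for all classes and holds fewer than $J$ flows. Summing (1) over $|x|\le j$ gives
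$$\sum_{|x|=j}\sum_ia_i(x)=(j+1)\sum_{|x|=j+1}\pi(x).$$
It follows that
$$(1-\eta_\delta)\,\bar\lambda\,(1-s_m)\le\sum_{|x|<J}\sum_ia_i(x)\le J.$$
Since $b_m\ge s_m$, the blocking bound follows. TaS is $\delta$-PC by [1, Theorem 1], so Proposition 2 gives the cost bound. ∎

### D. Proof of Proposition 4

Take a $\delta$-safe controller of ratio at most $A$. If a class-$i$ flow finds an empty slice, then $d(\mu_\star,\gamma_i)=\gamma_i$, and Lemma 1 gives
$$\sum_xp(x)c_i(x)\le A/\gamma_i+C/L .$$
At other arrivals this sum is at most $\max_xc_i(x)$. Since $r_1+r_m>B$, the fraction of time without an empty slice is $s_m\le b_m$. The point in (5) therefore satisfies
$$\gamma_iG_i(a)\le A+C/L+Cb_m\quad\text{for all }i.$$

If the first claim failed, there would be a sequence of such controllers, with arbitrary values of $K$, along which $\delta\to0$ and $\max_ib_i\to0$. A limit of the corresponding points of $\mathcal P$ would have $\bar a_i=\lambda_i$ and $\gamma_iG_i(a)\le A$ for all $i$. This contradicts $A<A^\star$.

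For the second claim, take $\delta_0\le\beta/2$ and apply Proposition 2. ∎

## Appendix B: Upper bound proofs and correctness

We use the Chernoff bound for Poisson samples. The mean of $v$ samples with expectation $\ell$ reaches a level $y\neq\ell$, or lies beyond it, with probability at most $e^{-v\,d(y,\ell)}$. It has two consequences.

* An unavailable slice passes a certification of level $\delta'$ with probability at most $\delta'$.
* For some $\eta_0=2e^{-\alpha n_0}$, a probe of a feasible load is wrong with probability at most $\eta_0$, and a certification at the true load fails with probability at most $\eta_0$.

Given $\varepsilon'>0$, we first fix $\zeta$ so that $1/d(\ell+\zeta,\gamma_i)\le(1+\varepsilon')/d(\ell,\gamma_i)$ for all $i$ and all feasible $\ell<\gamma_i$.

### A. Proof of Theorem 1

Let $\lambda_{\min}=\min_i\lambda_i$ and $\pi^\circ(x)\propto\lambda_{\min}^{|x|}/\prod_ix_i!$, and put $a_i^\circ(x)=\lambda_{\min}\pi^\circ(x)$ on $\mathcal X_i$. This pair lies in $\mathcal P$, because $a_i^\circ(x)=(x_i+1)\pi^\circ(x+e_i)$. Mixing $(\pi,a)$ with a small multiple of it changes $\bar a_i$ and $G_i(a)$ arbitrarily little. We may thus assume $\pi_{\min}:=\min_x\pi(x)>0$. Write $H=\max_{x\in\mathcal X}|x|$.

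Each decision runs at most one certification, so the algorithm is $\delta$-safe. Its expected cost is at most $(N+1)n_0+1+(1+\varepsilon')G_i(a)L$. It remains to bound the blocking rates with $n,N,n_0$ independent of $K$ and $\delta$.

*Step 1: most labels are right.* Call a slice *synchronized* at time $t$ if a correct probe at $t$ would leave its label equal to its configuration. A *fault* of the slice is either a wrong probe, or a departure followed by a second one before the next probe.

The label is right at time $0$, and after any correct probe of the empty slice. It then remains right after every later probe, as long as no fault occurs. Indeed, a single departure is identified because the rates are distinct, and an admission to a correctly labeled slice is never dropped.

A given slice is a candidate at the times of a Poisson process of rate $n\bar\lambda$. It is probed without being a candidate at the times of an independent one, of rate $(N-n)\bar\lambda\ge\bar\lambda$. Consider a unit time interval, and condition on the past. With probability at least
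$$p=e^{-n\bar\lambda}(1-e^{-1/2})^H(1-e^{-\bar\lambda/2}),$$
the slice is never a candidate, empties in the first half, and is probed in the second half.

In a window of integer length $S$, the expected number of wrong probes of the slice is at most $SN\bar\lambda\eta_0$. The expected number of its departures is at most $SH$, and each is a fault with probability at most $H/(N\bar\lambda)$. So at any time, the slice is unsynchronized with probability at most
$$\eta=(1-p)^S+\frac{SH^2}{N\bar\lambda}+SN\bar\lambda\eta_0 .$$
Given $n$, we can make $\eta$ and $\eta_0$ arbitrarily small by choosing $S$, then $N$, then $n_0$.

*Step 2: admission rates.* Let $y_x(t)$ be the fraction of slices in configuration $x$, and let $z(t)=y(t)-\pi$, viewed as a row vector. Let $Kf_i(x,t)$ be the intensity of class-$i$ admissions into configuration $x\in\mathcal X_i$, given the full history.

The candidates include no slice in configuration $x$ with some probability $\varphi_x(t)\le(1-y_x(t))^n$. Without errors, $f_i(x,t)$ would equal $a_i(x)(1-\varphi_x(t))$. The outcome differs from the error-free one only if a candidate is unsynchronized or wrongly probed, or if a certification at the true load fails.

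Define
$$q_i(x,t)=\frac{a_i(x)\varphi_x(t)}{\pi(x)-y_x(t)}\ \text{ if }y_x(t)\le\frac{\pi(x)}2,\qquad q_i(x,t)=0\ \text{ otherwise.}$$
Then $q_i\ge0$ and $\sum_iq_i(x,t)\le\kappa:=2\bar\lambda/\pi_{\min}$. Moreover,
$$f_i(x,t)=a_i(x)+q_i(x,t)z_x(t)+\xi_i(x,t),\tag{6}$$
where
$$\mathbb E\sum_{i,x}|\xi_i(x,t)|\le\eta':=\bar\lambda(1-\pi_{\min}/2)^n+2\bar\lambda\big(n\eta+(n+1)\eta_0\big).$$
By choosing $n$ first and then applying Step 1, we can make $\eta'$ arbitrarily small without changing $\kappa$.

*Step 3: contraction.* Let $Q(t)$ be the generator on $\mathcal X$ with rate $q_i(x,t)$ from $x$ to $x+e_i$, and rate $x_i$ from $x$ to $x-e_i$. Subtract (1) from the drift of $y$ and use (6). For $s\in[t,t+1]$, this gives
$$z(s)=z(t)+\int_t^s\big(z(u)Q(u)+\tilde\xi(u)\big)\,du+W(s).$$
Here $\|\tilde\xi\|_1\le2\sum_{i,x}|\xi_i|$, and $W$ is a martingale with $W(t)=0$. The process $y$ jumps by $1/K$ in two coordinates, at total rate at most $K(\bar\lambda+H)$. Hence $\mathbb E\|W(s)\|_1\le CK^{-1/2}$.

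On each sample path, let $P(u,s)$ be the stochastic matrices generated by $Q(\cdot)$. Variation of constants, applied pathwise to $z-W$, gives
$$z(t+1)=z(t)P(t,t+1)+W(t+1)+\int_t^{t+1}\big(W(u)Q(u)+\tilde\xi(u)\big)P(u,t+1)\,du .$$

A chain with generator $Q(\cdot)$ has no upward jump and loses all its flows within unit time with probability at least $p_0=e^{-\kappa}(1-e^{-1})^H$. Every row of $P(t,t+1)$ thus gives mass at least $p_0$ to the empty configuration. The entries of $z(t)$ sum to zero, so Doeblin's argument yields $\|z(t)P(t,t+1)\|_1\le(1-p_0)\|z(t)\|_1$. Also, $\|WQ\|_1\le2(\kappa+H)\|W\|_1$. Therefore
$$\limsup_{t\to\infty}\mathbb E\|z(t)\|_1\le\frac{2\eta'+CK^{-1/2}}{p_0}.$$

By (6), $\mathbb E\sum_{i,x}|f_i(x,t)-a_i(x)|\le\kappa\,\mathbb E\|z(t)\|_1+\eta'$. The constants $\kappa$ and $p_0$ do not depend on $n,N,n_0$. Taking $\eta'$ small and then $K_0\ge N$ large gives the bound on $b_i$. ∎

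### B. Proof of Theorem 2

Take $n_0=n_1+\lceil\sqrt L\rceil$, where $n_1$ is a large constant, so that in particular $\eta_0\le1/4$.

*Correctness.* Stages 1 and 2 err with probability at most $\delta\pi^2/24$ and $\delta/4$, respectively. An error in stage 3 requires some slice to be settled on the wrong side of $\gamma_i$. By the Chernoff bound, this has probability at most $\sum_{k,v}\delta/(8Kv^2)\le\delta/4$. The total is below $\delta$. By the law of large numbers, stage 3 stops whenever $\mu_\star\ne\gamma_i$.

*A crude cost bound.* Feasible loads are bounded away from $\gamma_i$. At such loads, stage 3 survives a round $v\ge C(L+\log K)$ with probability at most $2Ke^{-\alpha v}$. Consequently each of the three stages, conditionally on being reached, has expected cost at most
$$CK(L+\log K).\tag{7}$$
For stages 1 and 2 this bound is deterministic.

*Both pools are usually good.* Choose $g>0$ with $\rho B<(1-g)\sigma\theta$ and $\sum_{i>i_0}\lambda_i<(1-g)(1-\sigma)$. Call the pool of class $i$ *good* if at least a fraction $g$ of its slices have load at most $\theta_i$. In a good pool, each attempt of stage 1 ends the decision with probability at least $g(1-2\eta_0)\ge g/2$. Stage 2 is then reached with probability at most $(1-g/2)^K$.

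Give every flow a duration, even if it is blocked. Let $Z_i(t)$ count the class-$i$ flows that have arrived and whose duration has not elapsed. This variable is Poisson with mean at most $K\lambda_i$, and it bounds the number of class-$i$ flows in the network. For large $K$ and each $t$, with probability at least $1-Ce^{-\alpha K}$,
$$\sum_ir_iZ_i(t)\le(1-g)\theta\lceil\sigma K\rceil,\qquad\sum_{i>i_0}Z_i(t)\le(1-g)(K-\lceil\sigma K\rceil).$$

The first inequality makes the pool of the small classes good, wherever the flows were placed. Small flows can enter the other pool only after stage 1, so they do so at an expected rate of at most $CKe^{-\alpha K}$. Their expected number in that pool obeys the same bound, since durations have mean 1. When there are none, the second inequality makes that pool good too.

After decreasing $\alpha$, both pools are therefore good at any given time with probability at least $1-Ce^{-\alpha K}$. A good pool contains an available slice, so $b_i\le\delta+Ce^{-\alpha K}$.

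*Long-run cost.* In a good pool, the number of attempts is dominated by a geometric variable of mean $2/g$. Each attempt produces a failed certification with probability at most $2\eta_0$. The expected number of certifications in stage 1 is thus at most $1+4\eta_0/g$. The one at attempt $u$ lasts at most
$$n_0+1+(1+\varepsilon')\frac{L+\log(4u^2)}{d(\theta_i,\gamma_i)}$$
slots. So stage 1 has expected cost at most $(1+4\eta_0/g)(1+\varepsilon')L/d(\theta_i,\gamma_i)+Cn_0$.

By (7), later stages and bad pools add at most $CKe^{-\alpha K}(L+\log K)$ per flow. Take $\varepsilon'$ small, then $n_1$ and $K_0$ large. The term $C\sqrt L$ is at most any fixed positive multiple of $L$ plus a constant, so the bound on $M$ follows.

*Ratio.* Fix $K$ and a feasible $\mu$ with $\mu_\star<\gamma_i$, and let $\delta\to0$, so that $\eta_0\to0$. With probability tending to 1, all probes are right and the first certification passes. That certification is at a load at most $\theta_i$, or at load $\mu_\star$. The cost on this event is at most
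$$(1+\varepsilon')L\max\Big\{\frac1{d(\theta_i,\gamma_i)},\frac1{d(\mu_\star,\gamma_i)}\Big\}+O(\sqrt L).$$
The complementary event contributes $o(L)$ by (7), since stage 3 uses fresh samples. Multiply by $d(\mu_\star,\gamma_i)/L$. The claim follows from $d(\mu_\star,\gamma_i)\le\gamma_i$ and $\gamma_i/d(\theta_i,\gamma_i)=1/h(\theta_i/\gamma_i)\ge1$. ∎

## Appendix C: Proof of the threshold

We prove Theorem 3. In the mix (3), $\gamma_1=R-\frac12$ and $r_1+r_2>B$.

*Part (i).* By Proposition 4, it suffices to show that $\liminf_{R\to\infty}A^\star\ge1/h(\rho)$. We may assume $A^\star<\infty$; let $(\pi,a)$ attain it.

Small flows can join only the configurations $je_1$ with $0\le j<R$. Summing (1) over $\{j'e_1:j'>j\}$ gives $a_1(je_1)=(j+1)\pi((j+1)e_1)$. Hence $\sum_ja_1(je_1)/(j+1)\le1$.

Let $v_R$ be a random variable equal to $j/\gamma_1$ with probability $a_1(je_1)/\lambda_1$. Then
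$$\mathbb E\frac1{v_R+1/\gamma_1}\le\frac{\gamma_1}{\lambda_1}\longrightarrow\frac1\rho,\qquad A^\star\ge\gamma_1G_1(a)=\mathbb E\frac1{h(v_R)} .$$

Pass to a subsequence that realizes $\liminf A^\star$ and along which $v_R$ converges in law to some $v\in[0,1]$. For each $\epsilon>0$ we get $\mathbb E[1/(v+\epsilon)]\le1/\rho$, so $\mathbb E[1/v]\le1/\rho$. Since $1/h$ is nonnegative and lower semicontinuous, $\liminf A^\star\ge\mathbb E[1/h(v)]$.

Put $\psi(w)=1/h(1/w)$ for $w>1$, and $\psi(1)=\infty$. With $t=\log w$,
$$\psi'(w)=-\frac{t}{(e^t-1-t)^2}=-\frac1{t^3\left(\frac12+\frac t6+\frac{t^2}{24}+\cdots\right)^2}.$$
This is negative and increasing in $w$, so $\psi$ is decreasing and convex. Jensen's inequality gives
$$\mathbb E[1/h(v)]=\mathbb E\,\psi(1/v)\ge\psi(1/\rho)=1/h(\rho).$$

*Part (ii).* Choose $\rho'\in(\rho,1)$ and $\varepsilon>0$ with $(1+\varepsilon)/h(\rho')<A$. Take $i_0=1$ and $\theta=\rho'\gamma_1$. The left side of (2) tends to $\rho/\rho'<1$ as $R\to\infty$. Theorem 2 therefore applies for large $R$, with $\max_i1/h(\theta_i/\gamma_i)=1/h(\rho')$. ∎
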